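# Covering networks and the conservativeness of partitioned robustness certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-partitioned integral quadratic constraint (IQC) certificates are studied for nominally stable networks of finite-dimensional linear time-invariant agents with gain-bounded, possibly time-varying, link perturbations. The main result is a converse theorem for admissible partitions that have a junction graph, such as those obtained by clustering the agents. When terms may be exchanged across overlaps, the localized IQCs are feasible if, and only if, all finite covers of the network that keep the partition cells intact are uniformly robustly stable. For arbitrary admissible partitions, this property of the covers is undecidable. The benefit of exchange terms is illustrated for a chain with sampled-data links.

## I. Introduction

Inferring the stability of an interconnection from tests on its parts is a classical goal of systems theory [1], [2].

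For networks with uncertain links, Mariano, Kao and Cantoni [3], building on [4], split a monolithic IQC certificate [5] over an overlapping edge-partition. The resulting localized IQCs are sufficient for robust stability, and are observed to become more conservative as the partition is refined. The question considered here is: *for which stability property are such localized IQCs also necessary?*

The answer involves networks other than the given one. Copies of the partition cells can be joined along their overlaps to form larger networks, called covers. Suppose the partition has a junction graph, as do the neighbourhood partition of [4] and all six partitions tested in [3]. Suppose also that cells may exchange terms on their overlaps. Then the localized certificate is exactly as strong as the monolithic certificate imposed uniformly on all covers (Theorem 1). For gain-bounded time-varying links, it is equivalent to uniform robust stability of the covers (Theorem 2). In particular, no admissible partition into trees, however large, improves on the neighbourhood partition with exchange terms. For arbitrary admissible partitions, no algorithmically checkable certificate characterizes uniform robust stability of the covers (Theorem 3).

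Exchange terms are familiar as the edge supply rates of [6] and the overlap variables of chordal decomposition [7]; see [8] for sparse IQC analysis. Chordal decomposition explains exactness on trees at each frequency. Covers are known to explain the limits of message passing [9]. The closest result is due to Ruozzi and Tatikonda [10, Thm. 11]: a real symmetric matrix with positive diagonal is scaled diagonally dominant if, and only if, all its covers, or just its two-sheeted covers, are positive definite. Here the cells are general sub-graphs, the covers are uncertain dynamical systems whose nominal stability must also be deduced, and neither two-sheeted nor abelian covers suffice (Remark 3).

The converse IQC theorems of [11] vary the uncertain system rather than the graph. Peng and Liu [12] benchmark a distributed certificate by the worst system that its information cannot distinguish from the given one. Theorem 2 identifies an explicit family of such systems for which localized linear matrix inequalities (LMIs) attain the worst-case margin.

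Section II contains preliminaries, and Section III the model and certificate. The main results are in Section IV. The sampled-data chain of [3] is revisited in Section V.

## II. Preliminaries

### A. Basic notation

Let $[n]:=\{1,\dots,n\}$ and $(x)_+:=\max\{x,0\}$. The Frobenius norm is $|\cdot|$, and $^*$ is the conjugate transpose. Hermitian forms are identified with their matrices. The imaginary axis together with $\infty$ is denoted $\mathbb I$. It is identified with the unit circle by $(1-s)/(1+s)=e^{\mathrm j\vartheta}$.

### B. Signals and systems

The spaces $\mathbf L_2\subset\mathbf L_{2e}$ of real signals on $[0,\infty)$, the norm $\|\cdot\|$, and the truncation $\pi_\tau$ to $[0,\tau)$ are standard. A causal map $\Delta$ has *gain at most* $\gamma$ if $\|\pi_\tau\Delta(f)\|\le\gamma\|\pi_\tau f\|$ for all $f$ and $\tau$. The real-rational matrices bounded on $\mathbb I$ form $\mathbf{RL}_\infty$, and the stable ones form $\mathbf{RH}_\infty$.

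### C. Graphs, partitions and covers

Let $\mathscr G=(\mathcal V,\mathscr E)$ be a simple connected graph with $n\ge2$ vertices. Vertex $i$ has neighbour set $\mathcal N_i$, degree $m_i$, and incident edge set $\mathscr E_i$.

An *edge-partition* $\mathscr P=(\mathscr F_1,\dots,\mathscr F_c)$ consists of possibly overlapping edge sets with union $\mathscr E$. Each $\mathscr F_p$ must form a connected sub-graph, called *cell* $p$, whose vertex set is denoted $\mathcal U_p$. The partition is *admissible* if any two edges with a common vertex lie in a common cell [3, Assumption 4].

An *overlap* $e$ from $p$ to $q$, where $p<q$, is a connected component of the intersection of cells $p$ and $q$. Its vertex set is $\mathcal U_e$. Any set $\mathscr H$ of overlaps can be viewed as a multigraph on $[c]$. It is a *junction graph* (cf. [13], [14]) if both of the following hold:

- for each vertex of $\mathscr G$, the cells and members of $\mathscr H$ that contain it form a tree;
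- for each edge of $\mathscr G$, the cells and members of $\mathscr H$ that contain it form a connected graph.

The junction graph itself may have cycles.

**Remark 1.** Split $\mathcal V$ into disjoint connected clusters $\mathcal V_p$, and let $\mathscr F_p=\bigcup_{i\in\mathcal V_p}\mathscr E_i$. This *cluster partition* is admissible, and the overlaps that contain an edge form a junction graph. Indeed, each edge lies in at most two cells, and the tree for $i\in\mathcal V_p$ is a star centred at $p$. Singleton clusters give the neighbourhood partition $\mathscr N$. The six partitions tested in [3] are cluster partitions.

A *frame* of size $\ell$ is a family of $\ell\times\ell$ unitary matrices $V_{p,i}$, for $p\in[c]$ and $i\in\mathcal U_p$, such that
$$U_{ij}:=V_{p,i}V_{p,j}^*$$
is the same for all cells $p$ containing the edge $\{i,j\}$. If this edge lies in an overlap $e$ from $p$ to $q$, then $V_{p,i}^*V_{q,i}=V_{p,j}^*V_{q,j}$. Since overlaps are connected, there is a unitary $g_e$ with
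$$V_{q,i}=V_{p,i}\,g_e,\qquad i\in\mathcal U_e. \tag{1}$$

A frame of permutation matrices defines a *$\mathscr P$-cover* with $\ell$ sheets. This is the graph on $\mathcal V\times[\ell]$ in which $(i,t)$ and $(j,t')$ are adjacent when $\{i,j\}\in\mathscr E$ and $(U_{ij})_{tt'}=1$. Equivalently, it is a finite graph cover, possibly disconnected, in which the preimage of every cell consists of disjoint copies of that cell. The matrix $V_{p,i}$ records which copy of cell $p$ contains which copy of $i$.

## III. Network modelling and partitioned certificates

### A. An example network

Consider three agents in a directed ring, with transfer functions $-3/(s+1)$, $1$ and $1$. The only closed-loop pole is $-4$. Now arrange two copies of each agent in a ring of six, in the same cyclic order. Every agent has the same types of neighbours as before, but the poles solve $(s+1)^2=9$, so this cover is unstable. A sound test that cannot tell the two rings apart must reject both.

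### B. Uncertain-link networks and their covers

The model is that of [3], with rational data.

**Assumption 1.** Agent $i$ has a $1\times m_i$ proper transfer function with coprime factorization $H_i=N_iD_i^{-1}$ over $\mathbf{RH}_\infty$. Its outgoing links have a non-zero real-rational weight $S_i$ such that $R_i:=S_i^{-1}N_i\in\mathbf{RH}_\infty$.

The agent has input $D_iz_i$ and output $x_i=N_iz_i$. Let $D_{ij}$ be the row of $D_i$ for the input from $j$. For the link $ij$ from $i$ to $j$, define the weighted source signal and the link error by
$$y_i=R_iz_i,\qquad u_{ij}=D_{ji}z_j-N_iz_i. \tag{2}$$
Write $u=Mz$, where $M$ is square. The uncertain network is
$$u_{ij}=\Delta_{ij}(y_i)+d_{ij}, \tag{3}$$
with causal perturbations $\Delta_{ij}$ and disturbances $d_{ij}$.

The *network gain* is the least $C\in[0,\infty]$ such that $\|\pi_\tau z\|\le C\|\pi_\tau d\|$ for all $\tau$ and all solutions of (2)–(3) in $\mathbf L_{2e}$. By coprimeness, $\|\pi_\tau z\|$ is equivalent to the truncated norm of the agent inputs and outputs, with constants that depend only on the agents. Existence of solutions is treated as a separate matter, as usual in IQC analysis.

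**Assumption 2.** The given network is nominally stable, i.e., $M^{-1}\in\mathbf{RH}_\infty$.

Both assumptions are in force throughout. Nothing is assumed about the stability of covers.

A $\mathscr P$-cover becomes a network on placing a copy of agent $i$ at each vertex $(i,t)$. Each of its links has its own perturbation. If the copies of $z_i$ are collected as the columns of an $m_i\times\ell$ matrix, then (2) becomes
$$y_i=R_iz_i,\qquad u_{ij}=D_{ji}z_jU_{ji}-N_iz_i. \tag{4}$$
These equations make sense at each frequency for any frame. They define a square transfer matrix $M^U:z\mapsto u$.

### C. Localized IQCs with exchange terms

Let the multipliers $\Pi_i\in\mathbf{RL}_\infty$ be Hermitian on $\mathbb I$, and let $u_i:=(u_{ij})_{j\in\mathcal N_i}$. For $s\in\mathbb I$ and complex $z$, with $(y,u)$ given by (4), the monolithic form is
$$\Xi^U(s,z):=\sum_{i\in\mathcal V}\operatorname{tr}\begin{bmatrix}y_i\\u_i\end{bmatrix}^*\Pi_i(s)\begin{bmatrix}y_i\\u_i\end{bmatrix}.$$
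For a cover $\tilde{\mathscr G}$, let $\epsilon(\tilde{\mathscr G})$ be the largest real $\epsilon$ with $\Xi^U(s,z)\le-\epsilon|z|^2$ for all $s$ and $z$. The monolithic certificate of [3] is $\epsilon(\mathscr G)>0$.

On $\mathscr G$ itself, $(y_i,u_i)=\mathsf a_i+\sum_{j\in\mathcal N_i}\mathsf b_{ij}$, where
$$\mathsf a_i:=\big(R_iz_i,\ (D_i-\mathbf 1N_i)z_i\big),\qquad \mathsf b_{ij}:=\big(0,\ \mathbf e_j(D_{ji}z_j-D_{ij}z_i)\big).$$
Here $\mathbf 1$ is the all-ones vector and $\mathbf e_j$ is the coordinate vector for neighbour $j$. The monolithic form thus expands into three kinds of terms:

- $\mathsf a_i^*\Pi_i\mathsf a_i$, supported on a vertex;
- $2\operatorname{Re}\mathsf a_i^*\Pi_i\mathsf b_{ij}+\mathsf b_{ij}^*\Pi_i\mathsf b_{ij}$, supported on an edge;
- $2\operatorname{Re}\mathsf b_{ij}^*\Pi_i\mathsf b_{ik}$ for $j<k$, supported on two adjacent edges.

For admissible $\mathscr P$, share each term equally among the cells that contain its support. Let $\Xi_p(s)$ be the resulting form in $(z_i)_{i\in\mathcal U_p}$. Sharing the terms $|z_i|^2$ in the same way gives $W_p\succ0$. The certificate of [3, Thm. 4] is that $\Xi_p+\epsilon W_p\preceq0$ on $\mathbb I$ for all $p$ and some $\epsilon>0$.

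An *exchange term* for overlap $e$ is a form $\Theta_e\in\mathbf{RL}_\infty$ in $(z_i)_{i\in\mathcal U_e}$, Hermitian on $\mathbb I$. The localized IQCs considered here are
$$\Xi_p+\sum_{e\text{ from }p}\Theta_e-\sum_{e\text{ to }p}\Theta_e+\epsilon W_p\preceq0\quad\text{on }\mathbb I,\qquad p\in[c]. \tag{5}$$
Each involves the model of one cell only. Let $\epsilon_{\mathscr P}$ be the supremum of the real $\epsilon$ for which (5) holds with some exchange terms.

## IV. Main results

### A. A dual form of the certificate

Let $\mathscr P$ be admissible. A tuple $X=(X_p)_{p\in[c]}$ of positive semi-definite matrices, sized like the $\Xi_p$, is *consistent* if $X_p$ and $X_q$ have the same principal sub-matrix on $\mathcal U_e$ for each overlap $e$ from $p$ to $q$. The diagonal block $X[i]$ for vertex $i$ is then independent of the cell.

More generally, let $f$ be a form supported on a connected sub-graph. Its *value* $\operatorname{tr}(fX_p)$ is the same for all cells $p$ containing that sub-graph. Define
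$$\langle\Xi(s),X\rangle:=\sum_p\operatorname{tr}(\Xi_p(s)X_p),\qquad \langle W,X\rangle:=\sum_p\operatorname{tr}(W_pX_p)=\sum_i\operatorname{tr}X[i].$$
The first quantity is the sum of the values of the terms listed in Section III-C. The consistent tuples with $\langle W,X\rangle=1$ form a non-empty compact set $\mathcal X$.

Given a frame and $z$, stack the blocks $z_iV_{p,i}$, $i\in\mathcal U_p$, into a matrix $Z_p$, and let $X_p(z):=Z_pZ_p^*$. By (1), the tuple $X(z)$ is consistent. Moreover,
$$\langle\Xi(s),X(z)\rangle=\Xi^U(s,z),\qquad \langle W,X(z)\rangle=|z|^2. \tag{6}$$
To see this, multiply (4) on the right by $V_{p,i}$. For the edges of cell $p$, this gives (2) with $Z_p$ in place of $z$. The traces of the terms at vertex $i$ are unaffected by this unitary factor.

**Lemma 1.** For admissible $\mathscr P$,
$$\epsilon_{\mathscr P}=-\max_{s\in\mathbb I,\ X\in\mathcal X}\langle\Xi(s),X\rangle. \tag{7}$$
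Further, suppose $\beta$ bounds the spectral norm of $W_p^{-1/2}(\mathrm d^2\Xi_p/\mathrm d\vartheta^2)W_p^{-1/2}$ for all $p$ and $\vartheta$. If
$$\epsilon<\epsilon_{\mathscr P}-\frac{\pi^4\beta}{8(\nu+2)^2}, \tag{8}$$
then (5) holds with exchange terms that are trigonometric polynomials in $\vartheta$ of degree at most $\nu$.

*Proof.* Denote the right side of (7) by $\epsilon^\star$. Pairing (5) with $X\in\mathcal X$ cancels the exchange terms, so $\epsilon_{\mathscr P}\le\epsilon^\star$.

At fixed $s$, maximizing $\epsilon$ in (5) over Hermitian matrices $\Theta_e$ is a semi-definite program. It is strictly feasible because $W_p\succ0$. Its optimum therefore equals the dual optimum $-\max_{X\in\mathcal X}\langle\Xi(s),X\rangle$.

Let $\epsilon'<\epsilon^\star$. Every point of $\mathbb I$ then has a neighbourhood on which constant matrices satisfy (5) with $\epsilon'$. By convexity, a partition of unity yields a continuous solution. Since the data are real-rational, averaging $\Theta_e(\vartheta)$ with $\overline{\Theta_e(-\vartheta)}$ preserves (5) and makes the Fourier coefficients real.

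Convolve (5) with the Fejér–Korovkin kernel
$$K_\nu(t)\propto\Big|\sum_{k=0}^{\nu}\sin\Big(\frac{(k+1)\pi}{\nu+2}\Big)e^{\mathrm jkt}\Big|^2,\qquad\int_{-\pi}^{\pi}K_\nu=1.$$
This kernel is even and non-negative, and $\int K_\nu(t)\cos t\,\mathrm dt=\cos\frac{\pi}{\nu+2}$. The exchange terms become trigonometric polynomials of degree at most $\nu$, which lie in $\mathbf{RL}_\infty$. By Taylor's theorem and $t^2\le\frac{\pi^2}{2}(1-\cos t)$ on $[-\pi,\pi]$,
$$\Xi_p-K_\nu*\Xi_p\preceq\frac\beta2\Big(\int t^2K_\nu(t)\,\mathrm dt\Big)W_p\preceq\frac{\pi^4\beta}{8(\nu+2)^2}W_p.$$
This proves the second claim with $\epsilon^\star$ in place of $\epsilon_{\mathscr P}$. Letting $\nu\to\infty$ gives (7). ∎

### B. Characterization by covering networks

A consistent tuple need not be a sum of tuples $X(z)$ arising on $\mathscr G$. Given a junction graph, it can nevertheless be approximated on a cover. The passage from rational distributions to covers in the next proof adapts an idea from [9].

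**Lemma 2.** Suppose the admissible partition $\mathscr P$ has a junction graph $\mathscr H$. Given consistent tuples $X^1,\dots,X^K$ and $\delta>0$, there exist a $\mathscr P$-cover and complex vectors $z^1,\dots,z^K$ on it such that:

1. $|X_p(z^k)-X_p^k|\le\delta$ for all $p$ and $k$;
2. the columns of $z_i^k$ lie in the range of $X^k[i]$;
3. a group of permutation matrices that acts simply transitively on the sheets commutes with every $U_{ij}$.

*Proof.* For each $p$, let $\xi_p=(\xi_p^1,\dots,\xi_p^K)$ consist of independent centred circular complex Gaussian vectors with covariances $X_p^k$. By consistency, $\xi_p$ and $\xi_q$ have the same marginal law on each overlap from $p$ to $q$. In particular, the part $\xi_{p,i}$ belonging to vertex $i$ has a law that is independent of $p$ and supported on $\mathcal L_i:=\prod_k\operatorname{ran}X^k[i]$.

Choose Borel maps $Q_i$ from $\mathcal L_i$ to finite sets $\mathcal A_i\subset\mathcal L_i$ with $\mathbb E|Q_i(\xi_{p,i})-\xi_{p,i}|^2$ small. Let $\mu_p$ be the law of $(Q_i(\xi_{p,i}))_{i\in\mathcal U_p}$. Its second moments can be made arbitrarily close to those of $\xi_p$. Since $Q_i$ does not depend on the cell, the marginals still agree exactly on overlaps.

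The tuples of probability distributions on the sets $\prod_{i\in\mathcal U_p}\mathcal A_i$ whose marginals agree on overlaps form a polytope. It is defined by constraints with integer coefficients, so its rational points are dense. After a further small change, all probabilities may therefore be taken to have a common denominator $\ell$.

Form a matrix $Y_p$ with $\ell$ columns by listing each atom $v$ of $\mu_p$ exactly $\ell\mu_p(v)$ times. Let $Y_{p,i}$ be its row block for vertex $i$. For $e\in\mathscr H$ from $p$ to $q$, equality of the marginals yields a permutation matrix $g_e$ with
$$Y_{q,i}=Y_{p,i}\,g_e,\qquad i\in\mathcal U_e.$$
By Lemma 3 in the Appendix, some frame of permutation matrices satisfies (1) with these $g_e$. The matrix $Y_{p,i}V_{p,i}^*/\sqrt\ell$ is then constant along the tree of cells containing $i$. Its $K$ row blocks define $z_i^1,\dots,z_i^K$. By construction, $X_p(z^k)$ is the second-moment matrix of the $k$-th component under $\mu_p$. Hence 1) and 2) hold.

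To obtain 3), index $\ell!$ new sheets by the $\ell\times\ell$ permutation matrices $B$. Let $\rho(V)$ be the permutation matrix of $B\mapsto VB$. Then $\rho(V_{p,i})$ is a frame. Let $J$ be the $\ell\times\ell!$ matrix whose column $B$ is the first column of $B$ divided by $\sqrt{(\ell-1)!}$. Since $J\rho(V)=VJ$ and $JJ^*=I$, replacing $z_i^k$ by $z_i^kJ$ preserves 1) and 2). The right multiplications $B\mapsto BA$ act simply transitively and commute with every $\rho(V)$. ∎

**Theorem 1.** For admissible $\mathscr P$ and any multipliers as in Section III-C,
$$\epsilon_{\mathscr P}\le\inf\{\epsilon(\tilde{\mathscr G})\mid\tilde{\mathscr G}\text{ is a }\mathscr P\text{-cover}\}. \tag{9}$$
If $\mathscr P$ has a junction graph, then equality holds. If, in addition, $\epsilon_{\mathscr P}>0$ and the upper-left entry of each $\Pi_i$ is non-negative on $\mathbb I$, then every $\mathscr P$-cover is nominally stable.

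*Proof.* By (6) and (7), for every frame,
$$\Xi^U(s,z)\le-\epsilon_{\mathscr P}|z|^2,\qquad s\in\mathbb I. \tag{10}$$
This gives (9). Given a junction graph, apply Lemma 2 to a maximizer in (7). By (6), the resulting ratio $\Xi^U(s,z)/|z|^2$ tends to $-\epsilon_{\mathscr P}$ as $\delta\to0$, so equality holds.

For the last claim, suppose $M^U(s)z=0$ for some frame and some $s\in\mathbb I$. Then $u=0$, so $\Xi^U(s,z)\ge0$, and (10) forces $z=0$. Thus $\det M^U$, which is analytic on the closed right half-plane including $\infty$, has no zeros on $\mathbb I$. By Rouché's theorem, its number of right half-plane zeros is locally constant in the frame.

By Lemma 3, every frame of size $\ell$ is joined to the frame $V_{p,i}=I$ by a path of unitary frames. At that endpoint, $\det M^U=(\det M)^\ell$, which has no such zeros by Assumption 2. Hence $(M^U)^{-1}\in\mathbf{RH}_\infty$ for every $\mathscr P$-cover. ∎

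For perturbations of gain at most $\gamma$, take the multipliers used in the example of [3]:
$$\Pi_i=\Big(\gamma^2\sum_{j\in\mathcal N_i}\varphi_{ij}\Big)\oplus\bigoplus_{j\in\mathcal N_i}(-\varphi_{ij}),\qquad\varphi_{ij}\ge0. \tag{11}$$

**Theorem 2.** Suppose $\mathscr P$ is admissible and has a junction graph. For $\gamma\ge0$, the following are equivalent:

**(i)** The localized IQCs (5) hold for some multipliers (11), some exchange terms, and some $\epsilon>0$.

**(ii)** There is $C<\infty$ such that every $\mathscr P$-cover has network gain at most $C$, for all causal link perturbations of gain at most $\gamma$.

**(iii)** Statement (ii) holds for linear, possibly time-varying, perturbations.

If (i) fails and every $S_i\in\mathbf{RH}_\infty$, then for each $\gamma'>\gamma$, some $\mathscr P$-cover has infinite network gain under causal linear perturbations of gain at most $\gamma'$.

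*Proof.* Suppose (i) holds, and fix a $\mathscr P$-cover. By Theorem 1, $(M^U)^{-1}$ is stable. Write $\|u\|_\varphi^2:=\sum\varphi_{ij}\|u_{ij}\|^2$, likewise for $d$, and $\|y\|_\varphi^2:=\sum\varphi_{ij}\|y_i\|^2$.

Given a solution of the network equations, apply (10) and Parseval's identity to $(M^U)^{-1}\pi_\tau u$. By causality, this signal agrees with $z$ on $[0,\tau)$. Therefore,
$$\gamma^2\|\pi_\tau y\|_\varphi^2+\epsilon\|\pi_\tau z\|^2\le\|\pi_\tau u\|_\varphi^2\le\big(\gamma\|\pi_\tau y\|_\varphi+\|\pi_\tau d\|_\varphi\big)^2.$$
Also, $\|\pi_\tau y\|_\varphi\le\kappa\|\pi_\tau z\|$ with $\kappa^2:=\max_i\|R_i\|_\infty^2\sum_j\varphi_{ij}$. It follows that
$$\|\pi_\tau z\|\le(2\gamma\kappa/\epsilon+\epsilon^{-1/2})\|\pi_\tau d\|_\varphi.$$
The constant is independent of the cover, so (ii) holds. Clearly (ii) implies (iii).

Now suppose (i) fails. Let $\mathsf y_i(s,X)$ and $\mathsf u_{ij}(s,X)$ be the values of the forms $|y_i|^2$ and $|u_{ij}|^2$. For the multipliers (11),
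$$\langle\Xi(s),X\rangle=\sum_{ij}\varphi_{ij}\big(\gamma^2\mathsf y_i(s,X)-\mathsf u_{ij}(s,X)\big).$$
The vectors $(\gamma^2\mathsf y_i-\mathsf u_{ij})_{ij}$, over $\mathbb I\times\mathcal X$, have a compact convex hull. If this hull missed the non-negative orthant, strict separation would give $\varphi\ge0$ with $\max\langle\Xi(s),X\rangle<0$. Then (i) would hold by Lemma 1.

The hull therefore meets the orthant. On absorbing the convex weights, there are finitely many $s_k\in\mathbb I$ and consistent $X^k$ such that $\sum_k\langle W,X^k\rangle=1$ and, for every link,
$$\bar{\mathsf u}_{ij}\le\gamma^2\bar{\mathsf y}_i,\qquad\text{where}\quad\bar{\mathsf u}_{ij}:=\sum_k\mathsf u_{ij}(s_k,X^k),\quad\bar{\mathsf y}_i:=\sum_k\mathsf y_i(s_k,X^k). \tag{12}$$

Apply Lemma 2. Let $\tilde{\mathsf u}_{ij}$ and $\tilde{\mathsf y}_i$ be the sums in (12) with $X(z^k)$ in place of $X^k$. Consider all vectors $z^kB$ at the frequencies $s_k$, where $B$ ranges over the group in part 3) of the lemma. Replacing $z$ by $zB$ in (4) replaces $(y,u)$ by $(yB,uB)$. By simple transitivity, this family gives *every* copy of link $ij$ total error energy $\tilde{\mathsf u}_{ij}$ and total source energy $\tilde{\mathsf y}_i$.

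Lemma 4 in the Appendix now provides causal linear perturbations of gain at most $\gamma$ under which the network gain is at least $1/\eta$, where
$$\eta^2=\frac{\sum_{ij}\big(\tilde{\mathsf u}_{ij}^{1/2}-\gamma\,\tilde{\mathsf y}_i^{1/2}\big)_+^2}{\sum_k|z^k|^2}. \tag{13}$$
The number of sheets has cancelled from this ratio. As $\delta\to0$, the denominator tends to $1$, and the numerator tends to $0$ by (12). Thus (iii) fails.

Finally, suppose the $S_i$ are stable and $\gamma'>\gamma$. If $\bar{\mathsf y}_i>0$, then $\tilde{\mathsf u}_{ij}\le\gamma'^2\tilde{\mathsf y}_i$ for small $\delta$. If $\bar{\mathsf y}_i=0$, then $R_i(s_k)$ annihilates the range of $X^k[i]$ for each $k$, and so does $N_i(s_k)=S_i(s_k)R_i(s_k)$. Since also $\bar{\mathsf u}_{ij}=0$, the row $D_{ji}(s_k)$ annihilates the range of $X^k[j]$. Part 2) of Lemma 2 then gives $\tilde{\mathsf u}_{ij}=0$ exactly. Hence, for small $\delta$, (13) vanishes with $\gamma'$ in place of $\gamma$, and Lemma 4 applies with $\eta=0$. ∎

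**Remark 2.** With a junction graph and stable weights, the supremum of the certified $\gamma$ equals the infimum of the robust stability margins of the covers. The certificate of [3] is the case $\Theta_e=0$ of (i). Given a junction graph, it therefore already proves (ii). The converse is claimed only when exchange terms are allowed.

**Corollary 1.** Let $\mathscr P$ be admissible.

1. If every cell is a tree, then $\epsilon_{\mathscr P}\le\epsilon_{\mathscr N}$ for all multipliers.
2. If $\mathscr P$ has a junction graph and every $\mathscr P$-cover consists of disjoint copies of $\mathscr G$, then $\epsilon_{\mathscr P}=\epsilon(\mathscr G)$ for all multipliers. This applies to every cluster partition of a tree.
3. If $\mathscr P$ has a junction graph and any other kind of cover, then there are stable agents for which the network is robustly stable for some $\gamma>0$, although (i) fails for every $\gamma\ge0$.

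*Proof.* When the cells are trees, every finite cover is a $\mathscr P$-cover. Part 1) follows from (9) for $\mathscr P$ and the equality for $\mathscr N$. Part 2) is immediate from Theorem 1.

In part 3), some cycle of $\mathscr G$ has a lift that does not close. A shortest such cycle is induced, since a chord would split it into two shorter cycles, all of whose lifts close. Apply Lemma 5 in the Appendix with $\mu=3$. The network is robustly stable for small $\gamma$, but the cover is unstable with ideal links. So (ii) fails, and hence so does (i). ∎

**Remark 3.** Covers with commuting permutations, which Fourier analysis would handle, do not suffice in Theorem 2. Join the triangles $\{1,3,5\}$ and $\{2,4,6\}$ by the edge $\{1,2\}$, and take $\mathscr P=\mathscr N$ and $S_i=1$. For $i\in\{1,2\}$, let
$$x_{i+2}=x_i+\tfrac12x_{i+4},\qquad x_{i+4}=x_i+\tfrac12x_{i+2},\qquad(s+2)x_i=\tfrac34(x_{i+2}+x_{i+4})+k_ix_{3-i},$$
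with $k_1=s+1$ and $k_2=-(13s^2+3s+2)/(s+1)$.

Up to relabelling, a cover is specified by permutations $P_i$ on the two edges $\{i+2,i+4\}$. Let $C_i=(P_i+P_i^*)/2$. Eliminating the four static agents shows that nominal stability is decided by
$$\det\big[(sI-C_1)(sI-C_2)+(13s^2+3s+2)I\big].$$

If $P_1$ and $P_2$ commute, the cover decomposes unitarily into scalar modes. Their characteristic polynomials are $14s^2+(3-c_1-c_2)s+2+c_1c_2$ with $c_i\in[-1,1]$, and these are Hurwitz. By compactness and the small-gain theorem, all such covers are uniformly robustly stable for small $\gamma$.

However, for $P_1=(12)(34)$ and $P_2=(13)$, the involutions $C_1$ and $C_2$ anticommute on the span of $\mathbf e_1-\mathbf e_3$ and $\mathbf e_2-\mathbf e_4$. This subspace contributes the factor $(14s^2+3s+2)^2-2s^2+1$, which vanishes at $s=\pm\mathrm j/\sqrt7$.

### C. Complexity of verification

For fixed degree $\nu$, the Kalman–Yakubovich–Popov lemma [15] turns (5) with (11) into one LMI per cell. The exchange terms add $\nu\sum_{i\in\mathcal U_p}m_i$ filter states to cell $p$. By (8), degree $O(\sqrt{\beta/\delta})$ suffices to come within $\delta$ of $\epsilon_{\mathscr P}$. Since $\beta$ is a maximum over single cells, this degree has no direct dependence on the network size. Given a junction graph, these LMIs verify (ii) whenever it is true. No procedure does so for all admissible partitions.

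**Theorem 3.** There is a computable sequence of networks with rational coefficients and $S_i=1$, each with an admissible partition and a rational $\gamma>0$, for which the set of indices satisfying (ii) is not recursively enumerable. In this sequence, every cell is a star or a triangle, every network is itself robustly stable at level $\gamma$, and every $\mathscr P$-cover is nominally stable. In particular, (ii) is undecidable, and some member of the sequence satisfies (ii) but not (i).

*Proof.* Slobodskoi [16] (see also [17, Sec. 2]) gave a finitely presented group $\Gamma$ for which no algorithm decides whether a word $w$ is trivial in every finite quotient. The words that survive in some finite quotient are recursively enumerable, by searching over homomorphisms to symmetric groups. Hence the remaining words are not recursively enumerable.

Given $w$, adjoin a generator $t$ and the relation $t=w$. Triangulate the presentation complex so that the loop $t$ is a sub-complex. After a barycentric subdivision, this loop is an induced cycle $\mathcal C$, of length $L\ge3$, in the 1-skeleton $\mathscr G$. Let $\mathscr P$ consist of all stars $\mathscr E_i$ and the boundaries of all 2-simplices. This partition is admissible.

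The $\mathscr P$-covers are the 1-skeleta of the finite covers of the complex. They correspond to actions of $\Gamma$ on finite sets. Therefore, all lifts of $\mathcal C$ close in all $\mathscr P$-covers if, and only if, $w$ is trivial in every finite quotient.

Take the agents of Lemma 5 with $\mu=9/10$ and $\gamma=1/L$. Since $64/27\le(1+1/L)^L<3$,
$$2/\mu<(1+\gamma)^L<2+1/\mu.$$
By that lemma, the network is robustly stable and all covers are nominally stable. Moreover, (ii) holds exactly when $w$ is trivial in every finite quotient. This proves the first claim.

For fixed $\nu$, feasibility of (i) is a first-order sentence over the reals, which is decidable by Tarski's theorem. So, by Lemma 1, the indices satisfying (i) are recursively enumerable. They all satisfy (ii), because the proof of (i)⇒(ii) uses the junction graph only for nominal stability. The two index sets cannot coincide, so the inclusion is strict. ∎

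## V. Numerical example and conclusion

Consider the mass-spring-damper chain of [3], with any length $n\ge2$. Let
$$a(s)=s^2+0.6528s+1.399,\qquad b(s)=0.3736s+0.8005.$$
With the first mass tied to a wall, the agent equations are
$$\sum_{j\in\mathcal N_i}u_{ji}=\frac ab\,x_i+\sum_{j\in\mathcal N_i}(x_i-x_j)+\delta_{i1}x_i,$$
where $\delta_{i1}$ is the Kronecker delta. The links are sample-and-hold devices with sampling intervals at most $h$. For $S_i=1/s$, so that $y_i=sx_i$, the perturbations have gain at most $\gamma=2h/\pi$ [18]. For $n=40$, the monolithic certificate verifies $h=0.563$ in [3], and the finest partitions tested there are markedly more conservative.

By Corollary 1, exchange terms can remove this loss entirely. A simple explicit choice removes almost all of it. Take $D_i=I$, $\varphi_{ij}=1$, $\lambda(s)=0.37+0.64s$, and
$$\theta_{ij}:=\operatorname{Re}\big(\overline{\lambda(x_i+x_j)}\,(x_i-x_j)\big)=-\theta_{ji}.$$
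For $s=\mathrm j\omega$, one has $2\operatorname{Re}\big(\overline{\lambda x_i}(x_i-x_j)\big)=\theta_{ij}+0.37|x_i-x_j|^2$. Since $m_i\le2$,
$$2\sum_j|u_{ji}|^2\ \ge\ 2\operatorname{Re}\Big(\overline{\lambda x_i}\sum_ju_{ji}\Big)-|\lambda x_i|^2\ \ge\ \psi|x_i|^2+\sum_j\theta_{ij}, \tag{14}$$
where $\psi:=2\operatorname{Re}(\bar\lambda a/b)-|\lambda|^2$.

For $h=0.559$, one has $4\gamma^2\le0.5066$, and expansion gives
$$|b|^2(\psi-4\gamma^2\omega^2)\ge0.3503\,\omega^4-1.0183\,\omega^2+0.7409.$$
The right side has negative discriminant as a quadratic in $\omega^2$. Thus $\psi-4\gamma^2\omega^2$ exceeds a positive multiple of $1+\omega^2$. Multiplying (14) by $(1-\sigma)/2$, for a small $\sigma>0$ independent of $n$, yields
$$\gamma^2m_i|y_i|^2-\sum_j|u_{ji}|^2+\frac{1-\sigma}2\sum_j\theta_{ij}\le-\sigma\Big(|x_i|^2+\sum_j|u_{ji}|^2\Big).$$
This extends to $s=\infty$ by continuity.

On a chain, every star lies in a cell of any admissible partition. Evaluate the last inequality on $X\in\mathcal X$ and sum over $i$. The $\theta_{ij}$ cancel, and $|z_i|^2\le2\sum_j(|x_j|^2+|u_{ji}|^2)$. Lemma 1 then gives $\epsilon_{\mathscr P}\ge\sigma/4$. Hence, with exchange terms, every admissible partition verifies $h=0.559$ for every chain length. This is within 1% of the monolithic value for $n=40$.

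In conclusion, for admissible partitions with a junction graph and gain-bounded time-varying links, the conservativeness that exchange terms cannot remove is accounted for exactly by covering networks. Enlarging the cells then helps only by enclosing cycles, which excludes some covers. The proof of Lemma 2 gives no useful bound on the number of sheets, and the size of a smallest destabilized cover remains open.

## Appendix

**Lemma 3.** Let $\mathscr H$ be a junction graph, and fix a cell $p_i$ containing each vertex $i$. Arbitrary unitaries $V_{p_i,i}$, $i\in\mathcal V$, and $g_e$, $e\in\mathscr H$, determine a unique frame that satisfies (1) on $\mathscr H$. Permutation data give a frame of permutation matrices. The frames of size $\ell$ form a path-connected set.

*Proof.* For each $i$, equation (1) determines $V_{p,i}$ uniquely along the tree of cells containing $i$. If $\{i,j\}$ lies in $e\in\mathscr H$ from $p$ to $q$, then $V_{q,i}V_{q,j}^*=V_{p,i}V_{p,j}^*$. Such overlaps connect all cells containing $\{i,j\}$, so the result is a frame. Its matrices are products of the data and their inverses. By (1), every frame arises in this way. The frames are thus a continuous image of a product of unitary groups, which is path-connected. ∎

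The next lemma is a quantitative form of the standard construction in [19], [20].

**Lemma 4.** Consider a network of the form (2)–(3), not necessarily nominally stable, and $\gamma,\eta\ge0$. Take finitely many complex vectors $z^k$, not all zero, at frequencies $s_k\in\mathbb I$. For each link $r$, let $\mathsf u_r:=\sum_k|u_r^k|^2$ and $\mathsf y_r:=\sum_k|y_r^k|^2$, where $y_r$ is the source signal of the link. Suppose
$$\sum_r\big(\mathsf u_r^{1/2}-\gamma\,\mathsf y_r^{1/2}\big)_+^2\le\eta^2\sum_k|z^k|^2.$$
Then some causal linear perturbations of gain at most $\gamma$ make the network gain at least $1/\eta$, where $1/0:=\infty$.

*Proof.* Fix $\eta'>\eta$. The hypothesis is strict with $\eta'$, so by continuity each $s_k=\mathrm j\omega_k$ may be taken finite and non-zero. For $F\in\mathbf{RH}_\infty$, the response to $\sqrt{2/T}\operatorname{Re}(z^ke^{\mathrm j\omega_kt})$, restricted to $[0,T]$, has energy tending to $|F(s_k)z^k|^2$ as $T\to\infty$. Cross terms between such responses vanish as they are moved apart in time. Adding and normalizing therefore gives a compactly supported $z\in\mathbf L_2$ with $\|z\|=1$ and
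$$\alpha^2:=\sum_r(\|u_r\|-\gamma\|y_r\|)_+^2<\eta'^2.$$

Let $\mathsf D$ be the delay by a time $T$ that exceeds the support of $z$. For an integer $Q\ge2$, define
$$\Delta_rf:=\frac{\rho_r}{\|y_r\|^2}\sum_{k=0}^{Q-2}\langle f,\mathsf D^k\pi_Ty_r\rangle\,\mathsf D^{k+1}\pi_Tu_r,\qquad\rho_r:=\min\Big\{1,\frac{\gamma\|y_r\|}{\|u_r\|}\Big\}.$$
If $u_r$ or $y_r$ is zero, set $\rho_r=0$ and $\Delta_r=0$. Each $\Delta_r$ maps one time block into the next, so it is causal. Its gain is at most $\gamma$, and it reads and writes only on $[0,QT)$.

The signal $\tilde z=\sum_{k=0}^{Q-1}\mathsf D^kz$ has energy $Q$. Let $\tilde d$ be the disturbance for which it solves (3). For fixed $Q$, as $T\to\infty$, the signal $\tilde d_r$ differs by $o(1)$ in norm from
$$\pi_Tu_r+(1-\rho_r)\sum_{k=1}^{Q-1}\mathsf D^k\pi_Tu_r.$$
Hence $\|\tilde d\|^2\to\|u\|^2+(Q-1)\alpha^2$. Choosing $Q$ large, and then $T$ large, gives $\|\tilde d\|<\eta'\|\tilde z\|$.

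Repeat this for a sequence $\eta'\downarrow\eta$, and place the resulting perturbations on consecutive disjoint time intervals. Their sum is causal and linear, with gain at most $\gamma$. Testing it with each correspondingly delayed $\tilde z$, truncated at the end of its interval, shows that the network gain exceeds every $1/\eta'$. ∎

Since these perturbations act with a delay of one block, the perturbed network is well-posed whenever the nominal one is.

**Lemma 5.** Let $\mathcal C=(1,\dots,L)$ be an induced cycle of $\mathscr G$, and let $\mu>0$, $S_i=1$ and $D_i=I$. Let agent $1$ apply $-\mu/(s+1)$ to its input from $L$. Let each agent $2\le i\le L$ reproduce its input from $i-1$. Let each agent $i>L$ add its inputs from lower-numbered neighbours. Then:

1. if $\mu<1$, all finite covers are nominally stable;
2. if $(1+\gamma)^L<2+1/\mu$, the covers in which all lifts of $\mathcal C$ close have uniformly bounded network gain under perturbations of gain at most $\gamma$;
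3. if $\mu(1+\gamma)^L>2$, every other cover is destabilized by the constant perturbations $\Delta_r=\gamma$.

*Proof.* In any cover, the preimage of $\mathcal C$ consists of disjoint rings, which use no inputs from other agents. The remaining agents form a feedforward network whose depth and degrees are at most $n$. It therefore suffices to consider the rings.

With $\Delta_r=\gamma$, a ring of length $tL$ has poles $-1-\mu(1+\gamma)^L\zeta$, where $\zeta^t=1$. Taking $\gamma=0$ gives 1). For $t\ge2$, some such $\zeta$ has real part at most $-1/2$, which gives 3).

For $t=1$, let $v$ be the difference between the input that agent $1$ receives from $L$ and its output $x_1$. Passing around the ring gives
$$\|\pi_\tau v\|\le\big((1+\gamma)^L-1\big)\|\pi_\tau x_1\|+\sqrt L\,(1+\gamma)^L\|\pi_\tau d\|,$$
where $d$ collects the disturbances on this ring. Moreover, $x_1=-\frac{\mu}{s+1+\mu}v$, and this transfer function has gain $\mu/(1+\mu)$. The small-gain condition is exactly $(1+\gamma)^L<2+1/\mu$, which gives 2). ∎
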